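# Exact Sample Complexity Exponents for Causal Structure Learning from Latent Intervened Binary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions help causal structure learning when we know which samples they affected. Liu and Kuang (2023) ask what can be learned when domain indexes are latent, their dynamic is unrestricted, and observational samples are unmarked. We establish limits for binary time series whose conditional probabilities are bounded away from zero, with any number of domains.

Suppose that each domain intervenes on at most $s$ of the $d$ nodes, with $s$ fixed. Suppose also that Markov blankets have bounded size and that each blanket member has influence at least $a$. For small $a$ and large $d$, no method can guarantee recovery of every blanket. All but $O(s)$ blankets can be recovered in polynomial time, and the sample complexity for any fixed error budget above this level is $\Theta(a^{-(4s+2)}\log d)$.

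For graphs without instantaneous edges, we also test two specified mechanisms under any downward-closed family of admissible targets. Weak edges into a node set $D$ can be hidden completely if and only if $D$ is a union of two admissible targets. Otherwise detection takes $\Theta(a^{-2N})$ samples, where $N$ is the least degree of a Nullstellensatz proof that no such cover exists. The lower bounds use i.i.d. indexes. The upper bounds allow the indexes to depend arbitrarily on the past.

## 1. Introduction

Causal structure learning seeks the graph of direct causes among measured variables. Data from several domains help with this task, because comparing domains shows which mechanisms changed (Yang et al., 2018; Brouillard et al., 2020). In a time series, however, the domain of each sample is rarely recorded.

Liu and Kuang (2023) formalize this situation as *latent intervened* data. Two aspects distinguish their task:

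1. **No model for the indexes.** The domain sequence need not be smooth, persistent or Markov.
2. **No reference samples.** Observational samples are unmarked and may be absent. The targets need only be *conservative*: every node escapes intervention in some domain.

Their Theorem 5.10 states that a penalized likelihood identifies the interventional Markov equivalence class under a faithfulness condition. They leave sample efficiency and non-parametric methods open.

We study two questions about how far such guarantees can go. First, ***which edges can latent interventions hide?*** Conservativeness says that the observational mechanisms occur somewhere in the data. Without indexes, two explanations of the data can each attribute part of their disagreement to interventions. The relevant condition therefore involves two targets at once.

Second, ***how many samples does it take to see the remaining edges?*** Even when two explanations cannot agree exactly, they can agree on many moments. The first order at which they must differ turns out to be the degree of an algebraic proof.

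Our contributions concern binary variables with conditional probabilities bounded away from zero.

1. For graphs without instantaneous edges and every downward-closed target family, we determine when specified weak edges can be detected, and the exact exponent of the sample complexity (Theorem 5.4). The hard instances are conservative and faithful in Liu and Kuang's sense, with distinct domains allowed to share a target set.
2. For at most $s$ targets per domain and bounded Markov blankets with influence at least $a$, we show that some blanket errors are unavoidable. For any sufficiently large fixed error budget, small $a$ and large $d$, the sample complexity is $\Theta(a^{-(4s+2)}\log d)$ (Theorem 5.5). Single-node interventions already cost $a^{-6}\log d$.
3. We attain this rate with an algorithm that runs in polynomial time for fixed $s$ and blanket size. It permits instantaneous edges and feedback from samples to indexes. It estimates neither the indexes nor the number of domains.

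## 2. Related Works

**Structure learning from mixed domains** Perry et al. (2022) exploit sparse mechanism shifts between labeled domains. Faria et al. (2022) treat latent interventions with a Dirichlet process prior. Kumar and Sinha (2021) disentangle mixtures of interventions given a causal order and the observational distribution. Kumar et al. (2024) prove a polynomial sample bound for a fixed number of single-node interventions on a linear Gaussian model.

The closest non-parametric result is by Mazaheri et al. (2026). They identify the Markov equivalence class of a discrete mixture with $K$ known and generic parameters, given on the order of $\Delta^3\log K$ variables at degree $\Delta$. Our bounds are uniform over parameters and do not involve $K$, and they require a restriction on the targets. We know of no earlier matching upper and lower sample bounds in this setting.

**Structure learning for non-stationary data** Balsells-Rodas et al. (2026) and Hulsman et al. (2026) identify regime-dependent graphs in switching models with Gaussian or exponential-family noise. For binary variables, a mixture of mechanisms for one node is again a mechanism, so the noise law cannot separate them.

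**Sources of our techniques** Moment matching is standard for finite mixtures, where $K$ components give the exponent $4K-2$ (Heinrich & Kahn, 2018; Wu & Yang, 2020). The requirement that no two admissible sets form a cover is the $Q^2$ condition of Hirt and Maurer (2000). The related threshold $2s$ appears in secure state estimation (Fawzi et al., 2014). Sun et al. (2023) use products of centered variables to tolerate unknown invalid instruments.

Nullstellensatz degree and its dual objects, called designs, come from proof complexity (Beame et al., 1996; Buss, 1998). Our symmetric design has the falling-factorial form used by Grigoriev (2001). The final step of our algorithm adapts the linear programming decoder of Dinur and Nissim (2003).

## 3. Latent Interventions with Admissible Targets

**Data Generating Process** Let $x_t\in\{-1,1\}^d$, with $d\ge2$, and fix $P\ge2$. The *window* $w_t=(x_t,\dots,x_{t-P+1})$ has coordinate set $V$, and $[d]\subset V$ denotes its current coordinates. We observe $w_1,\dots,w_T$, with arbitrary initial values. We write $x_j$ for $x_t^{(j)}$ when $t$ is clear.

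An acyclic graph $\mathcal G$ assigns parents $\mathrm{Pa}_j\subset V$ to each $j\in[d]$. An edge is *instantaneous* if both ends lie in $[d]$. The observational conditionals are $p^{(\emptyset)}_{j|\mathrm{Pa}_j}$.

**Domains** Domain $\ell\in[K]$ has a target $I_\ell\subset[d]$. Given all earlier samples and indexes, and given $e_t=\ell$, the sample $x_t$ has law

$$\prod_{j\in I_\ell}p^{(\ell)}_{j|\mathrm{Pa}_j}\prod_{j\notin I_\ell}p^{(\emptyset)}_{j|\mathrm{Pa}_j}.\tag{1}$$

The number $K$, the targets and the indexes are unknown. The index $e_t$ may depend on the entire past. Different domains may have the same target.

**Assumption 3.1.** All conditional probabilities lie in $[\gamma,1-\gamma]$, where $0<\gamma\le1/4$.

This assumption holds throughout.

**Definition 3.2.** An *admissible family* $\Sigma$ is a known, downward-closed family of subsets of $[d]$ that contains every $I_\ell$. We write $\Sigma_s$ for the family of sets of size at most $s$.

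**Markov blankets** The *family* of a node $i\in[d]$ is $\{i\}\cup\mathrm{Pa}_i$. The *blanket* $B_j$ consists of the other coordinates that share a family with $j$. Let $m_j(w)$ be the observational conditional mean of $x_j$ given the rest of the window. It depends only on the coordinates in $B_j$.

A coordinate has *influence at least $a$* on a function if flipping it changes the function by at least $a$ at some window.

**Assumption 3.3.** The targets lie in $\Sigma_s$. For every $j$, we have $|B_j|\le\Delta$ and $|B_j\cap[d]|\le\Delta_0$, and each member of $B_j$ has influence at least $a$ on $m_j$.

When $\Delta_0=0$, there are no instantaneous edges and $B_j=\mathrm{Pa}_j$. Recovering the blankets then means recovering $\mathcal G$.

## 4. Learning without Domain Indexes

This section uses Assumption 3.3. Among $s+1$ nodes, no two of which share a family, at least one is unaffected by the current intervention. The product of their residuals therefore has mean zero in every domain.

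Set

$$b=(2s+1)(2\Delta+1),\qquad \rho=\frac{\gamma^b}{4P},\qquad \varepsilon=\frac{\rho\,(a/4)^{2s+1}}{2^{4s+2}},\qquad k_0=2^{\Delta+1}(2\Delta_0+1)s.$$

**Model** A *candidate* on $W\subset[d]$ gives each $j\in W$ a set $\hat B_j\subset V\setminus\{j\}$ and a function $\hat m_j$ of those coordinates, such that:

- $|\hat B_j|\le\Delta$ and $|\hat B_j\cap[d]|\le\Delta_0$;
- for $i,j\in W$, we have $i\in\hat B_j$ if and only if $j\in\hat B_i$;
- each member of $\hat B_j$ has influence at least $a/2$ on $\hat m_j$;
- $\hat m_j$ takes values in the coarsest uniform grid on $[-1,1]$ with mesh at most $\varepsilon/(2^{s+1}(s+1))$.

A set $A\subset W$ is *scattered* for the candidate if $i\notin\hat B_j$ for all $i,j\in A$.

**Score** A *cylinder* is a set of windows obtained by fixing some coordinates. Let $\hat{\mathbb E}$ denote the average over $t=1,\dots,T$. The score of a candidate is

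$$\max_{A,E}\ \Big|\hat{\mathbb E}\Big[\mathbf 1_E\prod_{j\in A}(x_j-\hat m_j)\Big]\Big|.\tag{2}$$

Here $A$ ranges over scattered sets of size $s+1$, and $E$ ranges over cylinders fixing at most $b$ coordinates, none in $A$. An empty maximum is zero. The same formula defines the score of the true pairs $(B_j,m_j)$.

**Algorithm** One estimator minimizes (2) on $W=[d]$. Algorithm 1 avoids this global search. It assumes $d>4k_0$, since otherwise every output has at most $4k_0$ errors.

> **Algorithm 1**
>
> 1. For each $W\subset[d]$ of size $4k_0+1$, minimize (2) by enumeration. Call the resulting blankets $\hat B_j^W$.
> 2. By linear programming, find probability vectors $g_1,\dots,g_d$ on the subsets of $V$ of size at most $\Delta$ such that $\sum_{j\in W}\big(1-g_j(\hat B_j^W)\big)\le k_0$ for every $W$.
> 3. Output a mode of each $g_j$. If step 2 is infeasible, output empty sets.

## 5. Analysis on Identifiability and Sample Complexity

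### 5.1. Preliminary

We restate Definition 5.5 of Liu and Kuang (2023).

**Definition 5.1.** A model is *faithful* if the following hold for all disjoint node sets $A,B,C$.

- **(F1)** If $A$ and $B$ are d-connected given $C$, they are conditionally dependent in some domain.
- **(F2)** For domains $\ell\ne\ell'$, add a root $\zeta$ with children $I_\ell\cup I_{\ell'}$. If $A$ is d-connected to $\zeta$ given $C$, then $p^{(\ell)}_{A|C}\ne p^{(\ell')}_{A|C}$.

We apply this definition to the current nodes together with their lagged parents. In our examples those parents are fair signs independent of $e_t$, so the joint laws are unambiguous.

For a vector $y$, write $y^A=\prod_{j\in A}y_j$ and $(1-y)^A=\prod_{j\in A}(1-y_j)$.

### 5.2. Covering by two targets

Call $D\subset[d]$ *covered* if $D=I\cup J$ for some $I,J\in\Sigma$. Equivalently, the following system has a solution $y\in\{0,1\}^D$:

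$$y^A=0\quad\text{and}\quad(1-y)^A=0\qquad\text{for all }A\subset D\text{ with }A\notin\Sigma.\tag{3}$$

**Definition 5.2.** Let $\mathcal A_r$ and $\mathcal B_r$ be the real spans of the polynomials $y^A$ and $(1-y)^A$, respectively, that occur in (3) with $|A|\le r$. Put

$$N(\Sigma,D)=\min\{r:1\in\mathcal A_r+\mathcal B_r\},$$

with $\min\emptyset=\infty$.

Multiplying by $y_j$ and reducing by $y_j^2=y_j$ maps $\mathcal A_r$ into $\mathcal A_{r+1}$ and $\mathcal B_r$ into $\mathcal B_{r+1}$. Thus $N(\Sigma,D)$ is the Nullstellensatz refutation degree of (3) with the Boolean axioms.

**Proposition 5.3.** *$N(\Sigma,D)$ is finite if and only if $D$ is not covered. If $|D|\ge2s+1$, then $N(\Sigma_s,D)=2s+1$.*

### 5.3. Main results

Fix $\Sigma$, a nonempty set $D\subset[d]$ and a node $u\in[d]\setminus D$. Among models with no instantaneous edges and with targets in $\Sigma$, consider two hypotheses.

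- $H_0$: every $j\in D$ has no parents, and $m_j=0$.
- $H_1$: every $j\in D$ has the single parent $x_{t-1}^{(u)}$, and $m_j=a\,\mathbf 1\{x_{t-1}^{(u)}=1\}$.

The other mechanisms, the domains and the dynamic are unknown.

**Theorem 5.4.** *For all sufficiently small $a>0$, the following hold.*

*(a) If $D$ is covered, then some model in $H_0$ and some model in $H_1$ give the observed process the same law.*

*(b) Otherwise, the number of samples necessary and sufficient to test $H_0$ against $H_1$, with both error probabilities at most $1/3$, is*
$$\Theta\big(a^{-2N(\Sigma,D)}\big).$$

*The constants depend only on $\Sigma,D,\gamma,P$. Part (a) and the lower bound in (b) use faithful models with i.i.d. indexes. In these models the number of domains does not depend on $a$, and an observational domain has probability at least $1/2$.*

The graphs in (a) have different skeletons. Hence positivity, conservativeness, faithfulness and an upper bound on $K$ do not let any method recover the interventional equivalence class.

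This limits how Theorem 5.10 of Liu and Kuang can be read. Its proof replaces averages within clusters by expectations under the domain laws. That step is justified for partitions chosen independently of the samples, but not in general for fitted partitions.

We now turn to unknown mechanisms and graphs. Let $T^*(k)$ be the least sample size at which some estimator, for every model satisfying Assumption 3.3, gets at most $k$ blankets wrong with probability at least $2/3$.

**Theorem 5.5.** *Fix $s,\Delta\ge1$, $\Delta_0\ge0$, $P$ and $\gamma$. There are constants $c,C>0$, depending only on these parameters, such that the following hold for $0<a\le c$.*

*(a) If $k<2^\Delta s$ and $d\ge C$, then $T^*(k)=\infty$.*

*(b) $T^*(k_0)\le Ca^{-(4s+2)}\log d$. With this many samples, Algorithm 1 makes at most $4k_0$ errors with probability at least $2/3$, in time polynomial in $d$, $T$ and $1/a$.*

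*(c) If $k\le c/a$ and $d\ge C(k+1)^2$, then*
$$T^*(k)\ge c\,\big((k+1)a^2\big)^{-(2s+1)}\log d.$$

*(d) If $k\ge C/a$, then $T^*(k)\le Ca^{-2}\log d$.*

*Parts (a) and (c) hold even for i.i.d. indexes and graphs without instantaneous edges. The models in (c) are faithful.*

For every fixed $k\ge k_0$, small $a$ and large $d$, parts (b) and (c) give

$$T^*(k)=\Theta\big(a^{-(4s+2)}\log d\big).$$

Parts (c) and (d) show a further transition when $d$ is a sufficiently large multiple of $a^{-2}$ or more. The parametric sample size $a^{-2}\log d$ achieves $C/a$ errors. Reducing the error count by a constant factor, to $c/a$, requires $\Omega(a^{-(2s+1)}\log d)$ samples.

## 6. Examples

**Single-node interventions** Let $s=1$ and $|D|\ge3$. Under $H_0$, interventions can raise every mean to $a/2$ while leaving all higher multilinear moments zero. Under $H_1$, they can reproduce this law exactly when $x_{t-1}^{(u)}=-1$.

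When $x_{t-1}^{(u)}=1$, they can lower every mean from $a$ to $a/2$. The constraint $\mathbb E(x_i-a)(x_j-a)=0$ then gives $\mathbb E x_ix_j=0$, so second moments agree too. The third moments are $0$ and $-a^3/2$. This explains the rate $a^{-6}$.

**Exclusion rules** Suppose that certain sets of nodes are never all targeted together. Let $\Sigma$ consist of the sets that contain no excluded set.

**Proposition 6.1.**

*(a) If the excluded sets are the edges of a graph $H$, then $N(\Sigma,D)=\infty$ when $H[D]$ is bipartite, and $N(\Sigma,D)=3$ otherwise.*

*(b) With excluded sets of size at most four, there are arbitrarily large instances in which $N(\Sigma,D)$ is finite and $\Omega(|D|)$.*

For a long odd cycle, the only uncovered set is the whole cycle, yet $\Theta(a^{-6})$ samples suffice as $a\to0$. So the exponent is not determined by the size of the smallest uncovered set. By (b), rules involving at most four nodes can force an exponent linear in $|D|$.

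## 7. Conclusion

For positive binary time series with bounded, influential blankets, latent interventions on $s$ nodes hide a number of blankets proportional to $s$. Recovering all but a fixed number has sample complexity exponent $4s+2$. For the lagged testing problem with general target families, the exponent is twice a Nullstellensatz degree. In both results, i.i.d. indexes are already as hard as arbitrary feedback, up to constants.

Three gaps remain. Without instantaneous edges, we locate the smallest attainable error budget only between $2^\Delta s$ and $2^{\Delta+1}s$. We do not match the lower bound of Theorem 5.5(c) when $k$ grows. With instantaneous edges, we recover blankets and make no claim about orientations.

## A. Detailed Proofs

### A.1. Refutations and designs

A *design of degree $r$* is a linear functional $\Lambda$ on multilinear polynomials of degree at most $r$ that satisfies $\Lambda(1)=1$ and vanishes on $\mathcal A_r+\mathcal B_r$. By linear algebra, one exists exactly when $r<N(\Sigma,D)$.

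*Proof for Proposition 5.3.* If $D$ is covered, evaluation at a solution of (3) is a design of every degree. Otherwise, consider

$$1=\sum_{A\subset D}y^A(1-y)^{D\setminus A}.$$

For each $A$, either $A\notin\Sigma$ or $D\setminus A\notin\Sigma$. Supersets of inadmissible sets are inadmissible. Expanding the other factor therefore puts the term in $\mathcal A_{|D|}$ in the first case and in $\mathcal B_{|D|}$ in the second.

For $\Sigma_s$, applying this identity to $2s+1$ nodes gives $N\le2s+1$. For the reverse inequality, define

$$\Lambda(y^A)=\binom{s}{|A|}\Big/\binom{2s}{|A|},\qquad |A|\le2s.\tag{4}$$

Regard any such $A$ as a subset of a set of size $2s$. On polynomials in the variables of $A$, the functional $\Lambda$ is the expectation at the indicator vector of a uniformly random $s$-subset. This subset and its complement both have size $s$. Hence $\Lambda(y^A)=\Lambda((1-y)^A)=0$ when $s<|A|\le2s$.

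Thus (4) is a design of degree $2s$ for every $D$. The same interpretation shows that $|\Lambda(y^A)|\le1$ and $|\Lambda((1-y)^A)|\le1$. ∎

*Proof for Proposition 6.1.* (a) The set $D$ is covered exactly when $H[D]$ is bipartite. Otherwise take an odd cycle in $H[D]$, and put $\mathcal R_r=\mathcal A_r+\mathcal B_r$. Every edge $ij$ of the cycle gives

$$1-y_i-y_j=(1-y_i)(1-y_j)-y_iy_j\in\mathcal R_2.$$

Alternating sums around the cycle give $1-2y_i\in\mathcal R_2$ for each of its vertices. For an edge $ij$ of the cycle,

$$y_j=y_j(1-2y_i)+2y_iy_j\in\mathcal R_3.$$

So $1=(1-2y_j)+2y_j\in\mathcal R_3$. Since $\Sigma\supset\Sigma_1$, we also have $N(\Sigma,D)\ge N(\Sigma_1,D)=3$.

(b) We use the following published result. For infinitely many $n$, there are unsatisfiable 3-CNF formulas on $n$ variables whose Nullstellensatz refutations over $\mathbb R$ require degree $\Omega(n)$ (Grigoriev, 1998; Buss et al., 2001).

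Let $D$ consist of the $2n$ literals and one further node $o$. Exclude each pair $\{v,\neg v\}$, and each clause together with $o$. Suppose $D$ were partitioned into two admissible sets. Declaring true the literals in the part without $o$ would satisfy the formula. So $D$ is not covered.

In a refutation of (3), substitute $y_o=0$ and $y_{\neg v}=1-y_v$. Each generator becomes zero, a multiple of a Boolean axiom $y_v(1-y_v)$, or a multiple of a clause axiom $\prod_{l\in\text{clause}}(1-y_l)$. This refutes the formula without increasing the degree. ∎

### A.2. Upper bounds for graph recovery

**Lemma A.1.** *Let $E$ be a cylinder fixing at most $r$ coordinates, and let $T\ge P$. Then $\hat{\mathbb E}\mathbf 1_E\ge\gamma^r/(4P)$, except with probability at most $\exp(-T\gamma^{2r}/(4P))$.*

*Proof.* At each time, reveal $e_t$ and then the coordinates of $x_t$ in topological order. Each coordinate takes either value with conditional probability at least $\gamma$.

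The windows $w_P,w_{2P},\dots$ are disjoint. Each therefore lies in $E$ with probability at least $\gamma^r$, given the preceding ones. There are at least $T/(2P)$ such windows, and the Azuma–Hoeffding inequality gives the claim. ∎

Call $j$ *touched* at time $t$ if it belongs to the family of a node in $I_{e_t}$.

**Lemma A.2.** *If $j$ is untouched, the conditional mean of $x_j$ given the past, $e_t$ and the other coordinates of $x_t$ is $m_j(w_t)$. Under Assumption 3.3, each product in the score of the true pairs has conditional mean zero given the past and $e_t$.*

*Proof.* If $j$ is untouched, every factor of (1) involving $x_j$ is observational. This proves the first claim.

A family contains at most one node of a scattered set $A$. As $|A|=s+1$, some $j\in A$ is untouched. Neither $\mathbf 1_E$ nor the other residuals depend on $x_j$. Averaging over $x_j$ first gives zero. ∎

**Lemma A.3.** *Under Assumption 3.3, if a candidate has $\hat B_j\ne B_j$, then $|\hat m_j-m_j|\ge a/4$ on at least a fraction $2^{-\Delta}$ of all windows.*

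*Proof.* Choose $i$ in exactly one of the two blankets. For some assignment of the at most $\Delta-1$ other members of that blanket, flipping $i$ changes one function by at least $a/2$. The other function does not change.

Pair the windows having this assignment by flipping $i$. At least one window in each pair has discrepancy at least $a/4$. ∎

*Proof for Theorem 5.5(b).* There are $d^{O(1)}$ pairs $(A,E)$ in (2), and each product is bounded by $2^{s+1}$. Take $T\ge C'\varepsilon^{-2}\log d$ for a large constant $C'$. Lemmas A.1 and A.2, Azuma's inequality and a union bound show that, with probability at least $2/3$:

- every cylinder fixing at most $b$ coordinates has frequency at least $\rho$;
- the true pairs have score at most $\varepsilon/2$ on $[d]$, and hence on every $W$.

Work on this event and fix $W$. Rounding the true means to the grid leaves all influences at least $a/2$ and changes each product by at most $\varepsilon/2$. So every minimizer on $W$ has score at most $\varepsilon$.

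Suppose a minimizer has more than $k_0$ wrong blankets. By Lemma A.3 and averaging, at some window $w$ more than $2s(2\Delta_0+1)$ nodes have discrepancy at least $a/4$. Join two such nodes $i,j$ if $i\in B_j\cup\hat B_j$. This graph has maximum degree at most $2\Delta_0$, so it has an independent set $S$ of size $2s+1$.

Let $E$ be the cylinder agreeing with $w$ on $\bigcup_{j\in S}(B_j\cup\hat B_j)$. It fixes no coordinate of $S$, and all $m_j,\hat m_j$ with $j\in S$ are constant on it. On $E$,

$$\prod_{j\in S}(\hat m_j-m_j)=\sum_{A\subset S}\ \prod_{j\in A}(x_j-m_j)\prod_{j\in S\setminus A}(\hat m_j-x_j).\tag{5}$$

Each term contains $s+1$ residuals of the same kind, true or estimated. Split $E$ according to the values of the other $s$ nodes. This gives $2^s$ cylinders, each fixing at most $b$ coordinates. On each, the remaining factors form a constant of absolute value at most $2^s$.

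The two score bounds therefore bound the empirical average of $\mathbf 1_E$ times each term by $4^s\varepsilon$ in absolute value. Summing the $2^{2s+1}$ terms gives

$$\rho\,(a/4)^{2s+1}\le2^{4s+1}\varepsilon,$$

contrary to the choice of $\varepsilon$. Every minimizer thus has at most $k_0$ errors. Taking $W=[d]$ proves the bound on $T^*(k_0)$.

It also follows that point masses on the true blankets are feasible in Algorithm 1. For any feasible $g$ and any $W$ of size $4k_0+1$,

$$\sum_{j\in W}\big(1-g_j(B_j)\big)\le\sum_{j\in W}\big(1-g_j(\hat B_j^W)\big)+\big|\{j\in W:\hat B_j^W\ne B_j\}\big|\le2k_0.$$

A wrong mode contributes at least $1/2$ to the left side. So there cannot be $4k_0+1$ wrong modes. For fixed parameters, the enumerations and the linear program have size polynomial in $d$ and $1/a$. ∎

*Proof for Theorem 5.5(d).* Put $\eta=\rho a/32$. For each $j$, choose a candidate on $\{j\}$ minimizing $\max_E|\hat{\mathbb E}[\mathbf 1_E(x_j-\hat m_j)]|$. Here $E$ fixes at most $b$ coordinates and does not fix $j$.

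By Lemma A.2, the terms $\mathbf 1\{j\text{ untouched}\}\mathbf 1_E(x_j-m_j)$ are martingale differences. For $T\ge C'\eta^{-2}\log d$, with probability at least $2/3$, all their averages are at most $\eta$ in absolute value and all these cylinders have frequency at least $\rho$.

At most $s(\Delta_0+1)$ nodes are touched at any time. Hence all but $s(\Delta_0+1)/\eta$ nodes are touched at most $\eta T$ times. For such a node, the true pair has objective at most $3\eta$. By rounding, the minimizer has objective at most $4\eta$.

Using cylinders that fix $B_j\cup\hat B_j$, we get $|\hat m_j-m_j|\le7\eta/\rho<a/4$ everywhere. Lemma A.3 gives $\hat B_j=B_j$. ∎

### A.3. Constructing the hard models

In all models below, the initial values and the nodes outside $D$ are independent fair signs. These nodes are never targeted. The parents of each node in $D$ are the lag-one copies of a set $U\subset[d]\setminus D$. Their value $h\in\{-1,1\}^U$ is the *context*.

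**Lemma A.4.** *Let $m_j(h)\in[0,1/8]$ for $j\in D$. For nonempty $S\subset D$, let the numbers $q_S(h)$ vanish when $S\notin\Sigma$ and satisfy*

$$\sum_{S,h}4^{|S|}|q_S(h)|<\tfrac12.$$

*Then there is a model with observational means $m_j$, targets in $\Sigma$ and i.i.d. indexes such that, given any past with context $h$,*

$$\mathbb E\prod_{j\in S}\big(x_j-m_j(h)\big)=q_S(h).$$

*Its conditional probabilities lie in $[1/4,3/4]$. Every domain has positive probability, the observational domain has probability at least $1/2$, and $K$ depends only on $\Sigma,D,|U|$. The model can be taken faithful if $U=\emptyset$, or if $U=\{u\}$ and $m_j(1)\ne m_j(-1)$ for all $j\in D$.*

*Proof.* If $D$ has no nonempty admissible subset, use only the observational domain. Otherwise, describe a domain by shifts $\xi_j(h)$, supported on its target, which change the means to $m_j(h)+\xi_j(h)$. Its centered moments are $\prod_{j\in S}\xi_j(h)$. They vanish for $S\notin\Sigma$. Collect the others in a vector $v$ indexed by the pairs $(S,h)$ with $S$ nonempty and admissible.

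For each such pair and each $\sigma\in\{-1,1\}^S$, take a domain with target $S$, shifts $\sigma_j/4$ in context $h$, and zero shifts in other contexts. Average over the $\sigma$ with a prescribed value of $\prod_j\sigma_j$. The resulting vector equals $\pm4^{-|S|}$ at $(S,h)$ and zero elsewhere.

The convex hull of these domain vectors therefore contains $\{v:\sum4^{|S|}|v_{S,h}|\le1\}$. So $2q$ is an interior point of the hull. It remains interior after any sufficiently small perturbation of the shifts on their targets.

After such a perturbation, write $2q$ as a convex combination with all weights positive. Halve the weights and give the remaining $1/2$ to the observational domain. This realizes $q$. All means have absolute value at most $1/2$.

It remains to choose a perturbation that gives faithfulness. Write $u$ for the lagged parent, when it exists.

Condition (F1) is vacuous if $U=\emptyset$. Otherwise, d-connection requires $u\notin C$ and nodes $i\in A$, $j\in B$ that both lie in $D\cup\{u\}$. In the observational domain, their means given $u$ are affine in $u$ with nonzero slopes. Their covariance given $x_C$ is the product of these slopes and $\mathrm{Var}(u\mid x_C)>0$. This proves (F1).

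Each possible violation of (F2) imposes polynomial equations on the shifts, after clearing denominators. We show that they do not hold identically. D-connection to $\zeta$ gives a target node $j$, say in domain $\ell$, for which one of the following cases holds. Set all shifts of the two domains to zero except that of $j$ in domain $\ell$.

- If $j\in A$, take a small nonzero constant shift. It changes $\mathbb E[x_j\mid x_C]$.
- Otherwise $j\in C$, $u\notin C$, and $A$ meets $D\cup\{u\}$. Shift $j$ only in context $u=1$. This changes the posterior of $u$ given $x_C$, and hence the conditional mean of each node in $A\cap(D\cup\{u\})$.

The violating shifts thus lie in a finite union of null sets. Choose the perturbation outside this union. ∎

**Lemma A.5.** *Let $\Lambda$ be a design of degree $r$. Put $\alpha_A=\Lambda(y^A)$ and $\beta_A=\Lambda((y-1)^A)$ for $|A|\le r$, and set both to zero for $|A|>r$. Suppose that $a\le1/8$ and*

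$$\sum_{\emptyset\ne A\subset D}(4a)^{|A|}\big(|\alpha_A|+|\beta_A|\big)<\tfrac12.\tag{6}$$

*Then Lemma A.4 supplies a faithful model $\mathbb P_0$ in $H_0$ and, for each $u\notin D$, a faithful model $\mathbb P_u$ in $H_1$, whose laws for $T$ samples satisfy*

$$\mathrm{KL}(\mathbb P_u\Vert\mathbb P_0)\le2T\sum_{A\subset D,\ |A|>r}a^{2|A|}\Big(\sum_{B\subset A}\beta_B\Big)^2.\tag{7}$$

*Proof.* Both $\alpha$ and $\beta$ vanish outside $\Sigma$. For $\mathbb P_0$, take $U=\emptyset$, zero observational means and $q_A=a^{|A|}\alpha_A$. Call the resulting law of $x_D$ $Q_0$.

For $\mathbb P_u$, take $U=\{u\}$. In context $-1$, use zero means and the same $q$, which again gives $Q_0$. In context $1$, use means $a$ and $q_A=a^{|A|}\beta_A$. Call this law $Q_1$. Condition (6) permits both constructions.

Expanding $x_j=a+(x_j-a)$ gives

$$\mathbb E_{Q_1}x^A=a^{|A|}\sum_{B\subset A}\beta_B.$$

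For $|A|\le r$, this equals $a^{|A|}\Lambda(y^A)=\mathbb E_{Q_0}x^A$. For $|A|>r$, we have $\mathbb E_{Q_0}x^A=0$.

The observational domain ensures that $Q_0(x)\ge2^{-|D|-1}$. Parseval's identity therefore gives

$$\mathrm{KL}(Q_1\Vert Q_0)\le\chi^2(Q_1\Vert Q_0)\le2\sum_{A\subset D}\big(\mathbb E_{Q_1}x^A-\mathbb E_{Q_0}x^A\big)^2.$$

The chain rule over time proves (7). ∎

### A.4. The testing theorem and the lower bounds for graph recovery

*Proof for Theorem 5.4.* For a fixed design, (6) holds when $a$ is small. If $D$ is covered, take a design of degree $|D|$. The sum in (7) is empty for every $T$, which proves (a).

Otherwise let $N=N(\Sigma,D)$ and take a design of degree $N-1$. Then (7) is $O(Ta^{2N})$. A successful test requires total variation distance at least $1/3$. Pinsker's inequality gives $T=\Omega(a^{-2N})$.

For the upper bound, write $1=F+F'$ with $F\in\mathcal A_N$ and $F'\in\mathcal B_N$. This is a polynomial identity, so it holds at every real point. Define

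$$Z_t=\mathbf 1\{x_{t-1}^{(u)}=1\}\,a^NF(x_{t,D}/a).$$

Since $\deg F\le N$, the variables $Z_t$ are bounded uniformly over $a\le1$.

Given the past and $e_t$, the coordinates of $x_t$ are independent. Every $A\notin\Sigma$ contains a node outside $I_{e_t}$. Under $H_0$, each generator $(x/a)^A$ therefore has conditional mean zero, and so does $Z_t$.

Under $H_1$, when $x_{t-1}^{(u)}=1$, each generator $(1-x/a)^A$ has conditional mean zero. So $Z_t$ has conditional mean $a^N\mathbf 1\{x_{t-1}^{(u)}=1\}$.

Reject $H_0$ if $\hat{\mathbb E}Z>\gamma a^N/(8P)$. By Lemma A.1 and Azuma's inequality, both error probabilities are at most $1/3$ once $T$ is a sufficiently large multiple of $a^{-2N}$. ∎

*Proof for Theorem 5.5(a).* Let $D$ be a disjoint union of sets $D_h$ of size $s$, one for each $h\in\{-1,1\}^\Delta$. Choose $2|D|$ disjoint ordered $\Delta$-tuples outside $D$.

For each tuple $U$, give $j\in D_h$ the observational mean $a\,\mathbf 1\{x_{t-1}^{(U)}=h\}$. Every parent has influence $a$. Apply Lemma A.4 with $q_S(h)=(-a)^{|S|}$ for $S\subset D_h$, and $q_S(h)=0$ otherwise. Its hypothesis holds for small $a$.

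These are the centered moments of the uniform law. Hence all $2|D|$ models generate independent fair signs.

An estimator with fewer than $|D|$ errors must output the true tuple for at least one node of $D$. Any output does this for at most $|D|$ tuples. Its average success probability over the models is therefore at most $1/2$. ∎

*Proof for Theorem 5.5(c).* Let $|D|=n=k+1$, and use the design (4). For small $c$ we have $na\le1/20$. Since $|\alpha_A|,|\beta_A|\le1$, the left side of (6) is at most $2(e^{4na}-1)<1/2$. Lemma A.5 gives

$$\mathrm{KL}(\mathbb P_u\Vert\mathbb P_0)\le2T\sum_{i>2s}\binom ni(4a^2)^i\le C'T(na^2)^{2s+1}.\tag{8}$$

Let $L$ be the set of nodes $u\notin D$ whose lag-one copy is output as the entire blanket of some node in $D$. Then $|L|\le n$. Under $\mathbb P_u$, an estimator with at most $k$ errors has $u\in L$.

Choose $u$ uniformly from the $d-n$ possibilities. For a successful estimator, the event $u\in L$ has probability at least $2/3$ when the data come from $\mathbb P_u$. It has probability at most $n/(d-n)$ when they come from $\mathbb P_0$. The data processing inequality and (8) give

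$$C'T(na^2)^{2s+1}\ge\frac23\log\frac{d-n}{n}-\log2.$$

For $d\ge Cn^2$ with $C$ large, the right side is at least $\frac16\log d$. This proves the claim. ∎
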